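# A Minimax $4^{-b}$ Law for Key-Cache Quantization under the Symmetric KL Loss of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for transform-based KV cache quantization usually concern a quadratic surrogate of the attention error. We analyze the softmax itself. Our loss is the symmetric KL divergence between exact and quantized attention weights, and $J$ denotes the loss of using uniform weights. For independent keys with arbitrary known laws and a common mean, we construct a per-token code with about $b$ bits per coordinate whose expected loss **equals** $4^{-b}\,\mathbb E J$, for every fixed query and context length. For any bounded set of caches and a known query law, a joint code achieves $4^{-b}\sup J$ on every cache in the set. The factor $4^{-b}$ is asymptotically minimax optimal in both settings. These two codes have variable length, use shared randomness, and are not efficient. For a known query law we also give an explicit code, *lifted WUSH*, whose decoder solves a convex problem. It turns the WUSH loss formula into a bound on the exact loss at every bitwidth. Finally, on arbitrary caches, one-pass schemes can need nearly twice as many bits as the joint code.

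## 1 Introduction

A quantized key cache is useful only if it preserves attention. At two or three bits per coordinate, the logit errors need not be small, and their effect depends on which keys compete for each query. A basic question is therefore how much attention accuracy a given number of bits can guarantee.

WUSH-KV (Chen et al., 2026b) approaches this question through a linear transform built from a key Gram matrix and a Hessian. Under a rounding-noise model and conditions on clipping, it is near-optimal among sensitivity-balanced transforms for a quadratic loss. The same paper shows the limits of this approach. Aggregating the exact per-position attention Hessians gives only a modest gain, and the quantizer with lower local squared error performs worse downstream. Its authors ask for stronger attention-aware sensitivity measures.

In this work, we determine the minimax tradeoff between bits and the symmetric KL error of attention, without a noise model or a Taylor approximation of the loss. Relative to uniform attention, the answer is $4^{-b}$. Thus Gaussian keys with small logits are a worst case. Sharp attention, heavy tails and long contexts cannot make the ratio worse. The proof recalibrates a whitening transform continuously as information about a key is revealed. The resulting error has a linear conditional mean given either the key or its reconstruction, and this makes the softmax loss exactly computable.

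We then return to closed-form transforms. The sensitivity that controls the exact loss is a gradient, namely the attention-weighted query received by each key. We balance keys and gradients with WUSH and quantize their sum. Squared error in this coordinate bounds the attention loss deterministically.

Throughout, we consider the keys of one head, and queries are drawn independently of the cache and the code. We make no claims about downstream accuracy.

## 2 Related Work

**KV cache quantization.** WUSH (Chen et al., 2026a) and WUSH-KV optimize a transform for a quadratic loss. Laus et al. (2026) expand the attention output under white quantization noise and allocate bits by reverse water-filling. RateQuant (Zuo et al., 2026) fits exponential distortion curves to individual quantizers. D'Alberto (2026) uses attention KL as a diagnostic, and SoftWater (Cavalcanti and Wilson, 2026) optimizes a second-order expansion of a softmax KL. Haverbeck et al. (2026) prove minimax rates when the budget is a number of cache entries. Our budget is in bits, and our upper bounds have no remainder term.

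**Worst-case sources.** For squared error, the Gaussian is the hardest source of a given variance; see Lapidoth (1997). Harbuzova et al. (2026) construct one codebook that serves all quadratic losses on Gaussian inputs. Our loss is a symmetrized Bregman divergence, and Bregman rate-distortion was studied by Banerjee et al. (2005). Coverings of convex bodies show the same exponent as ours, up to factors exponential in the dimension (Arya et al., 2024). To our knowledge, the sharp factor for the softmax loss is new.

**Tools.** The whitened localization process is due to Eldan (2013). Its covariance decay and the entropy formula for localization are known (Eldan et al., 2020; Eldan, 2020), as is the reading of localization as a channel (El Alaoui and Montanari, 2022). Our contribution is to use its two regression identities to evaluate a nonquadratic distortion. One of these identities resembles the linearity condition of Stein (1986). Lifted WUSH uses the parametrization of Minty (1962), which Eckstein and Nutz (2024) applied to quantize transport plans. The one-pass bound uses the augmented-indexing argument (Miltersen et al., 1998).

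## 3 Background on the Attention Loss and the WUSH Transform

**The exact loss.** Let $K=[k_1,\dots,k_S]\in\mathbb R^{d\times S}$ contain the keys after normalization and RoPE, and put $n=dS$. A query $q$, with the temperature absorbed, gives weights $p=\operatorname{softmax}(K^\top q)$. A reconstruction $\widehat K$ gives weights $\widehat p$. A *query law* $\nu$ is any distribution with $\mathbb E\|q\|<\infty$. It may be a single query or a mixture over the query heads of a group. Define

$$
\ell(K,\widehat K)=\mathbb E_{q\sim\nu}\big[\mathrm{KL}(p\,\|\,\widehat p)+\mathrm{KL}(\widehat p\,\|\,p)\big],
\qquad J(K)=\ell(K,0).
$$

Pinsker's inequality gives $\mathbb E_q\|p-\widehat p\|_1^2\le\ell$. Hence $\ell$ also bounds the mean squared output error when the projected values have norm at most one.

Let

$$
F(K)=\mathbb E_q\Big[\ln\sum_s e^{q^\top k_s}-S^{-1}\sum_s q^\top k_s\Big].
$$

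This function is convex. Its gradient $G(K)$ has columns

$$
g_s(K)=\mathbb E_q\big[(p_s-S^{-1})\,q\big].
$$

These columns are bounded and sum to zero. Since $\ln(p_s/\widehat p_s)$ equals $q^\top(k_s-\widehat k_s)$ plus a term independent of $s$,

$$
\ell(K,\widehat K)=\big\langle K-\widehat K,\;G(K)-G(\widehat K)\big\rangle,
\qquad J(K)=\langle K,G(K)\rangle. \tag{1}
$$

Thus $J$ is the expected gap between the attention-weighted logit and the average logit. Adding a common vector to all keys of either argument leaves $\ell$ unchanged.

**The WUSH construction.** For positive definite $M,N\in\mathbb R^{d\times d}$, factor $N=LL^\top$ and diagonalize $L^\top ML=U\Lambda U^\top$. Without its damping, scalar and Hadamard factor, the WUSH transform is $T=\Lambda^{-1/4}U^\top L^\top$. Substitution gives

$$
TMT^\top=T^{-\top}NT^{-1}=\Sigma:=\operatorname{diag}(\tau_1,\dots,\tau_d), \tag{2}
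$$

where the $\tau_i$ are the singular values of $M^{1/2}N^{1/2}$.

**Codes.** An encoder produces a prefix-free bit string, from which a decoder produces $\widehat K$. They may share randomness independent of the cache. We use two results of Li and El Gamal (2018), with information measured in bits.

- **(S1)** If $I(X;Y)\le R$, the channel from $X$ to $Y$ can be simulated exactly with expected length at most $R+\log_2(R+1)+5$.
- **(S2)** Fix a shared law $Q$. An encoder holding a law $P$ with bounded density relative to $Q$ can select a positive integer $\kappa$ from which the decoder obtains a sample of $P$. It satisfies $\mathbb E\log_2\kappa\le\mathrm{KL}(P\|Q)+2$.

## 4 The $4^{-b}$ Law

We first construct a channel for a single random vector. We then apply it to independent keys and to arbitrary caches, and finally state the converse.

### 4.1 A Transform That Follows the Posterior

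A static transform is calibrated once. Our channel instead whitens the decoder's current posterior, reveals an infinitesimal noisy observation in those coordinates, and repeats. Appendix A proves the following properties.

**Lemma 1.** *Let $X\in\mathbb R^m$ satisfy $\mathbb E\|X\|<\infty$, and let $0<\lambda\le1$. There is a jointly distributed $Y$ with*

$$
\mathbb E[X-Y\mid Y]=0,\qquad
\mathbb E[X-Y\mid X]=\lambda\,(X-\mathbb EX), \tag{3}
$$

*and $I(X;Y)\le\frac m2\log_2(1/\lambda)$ bits.*

Each identity evaluates one of the two terms in Eq. (1), whatever the nonlinear map $G$ may be.

### 4.2 Independent Keys

We allow each key to have a discrete base codeword $w_s$, such as its WUSH-KV encoding. Write $\overline k_s=\mathbb E[k_s\mid w_s]$ for its centroid reconstruction. A constant $w_s$ means that there is no base code.

**Theorem 2 (exact law).** *Suppose the pairs $(k_s,w_s)$ are independent and $\mathbb E\|k_s\|<\infty$. For every $b>0$, each token has a refinement code, depending only on $b$ and the law of its pair, of expected length at most*

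$$
bd+\log_2(bd+1)+5.
$$

*Simultaneously for every $S$ and every query law, these codes satisfy*

$$
\mathbb E\,\ell(K,\widehat K)=4^{-b}\;\mathbb E\,\ell(K,\overline K). \tag{4}
$$

*If there is no base code and the keys have a common mean, the right-hand side is $4^{-b}\,\mathbb EJ(K)$.*

*Proof.* Apply Lemma 1 with $\lambda=4^{-b}$ to the law of $k_s$ given $w_s$. Simulate the channel by (S1), using independent randomness for each token. The triples $(k_s,w_s,\widehat k_s)$ are independent, so

$$
\mathbb E[K-\widehat K\mid\widehat K]=0,\qquad
\mathbb E[K-\widehat K\mid K,w]=\lambda(K-\overline K),\qquad
\mathbb E[K-\overline K\mid w]=0.
$$

Since $G$ is bounded, we may use these three identities in order in Eq. (1):

$$
\mathbb E\ell(K,\widehat K)
=\mathbb E\langle K-\widehat K,G(K)\rangle
=\lambda\,\mathbb E\langle K-\overline K,G(K)\rangle
=\lambda\,\mathbb E\ell(K,\overline K).
$$

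If $\overline K$ has equal columns, then $\ell(K,\overline K)=J(K)$. ∎

The code needs no query statistics, and it can encode each key on arrival. Any gain from a query-aware base code with centroid decoding is retained. The proof of Eq. (4) applies unchanged to every symmetrized Bregman divergence with a bounded gradient.

**Squared-error optimality is not enough.** Let $d=1$, with independent keys uniform on $[-1,1]$. Use the midpoint grid with $2^b$ cells, which minimizes squared error, and take $q=2^{b-1}$. As $S\to\infty$, the logit error $q(k-\widehat k)\in[-\frac12,\frac12]$ is uniform under $\widehat p$ and has density proportional to $e^u$ under $p$. Hence $\ell\to\frac12\coth\frac12-1>0.08$, while the limit of $J$ is at most $q$. The ratio exceeds $0.16\cdot2^{-b}$, which has half the exponent in Eq. (4).

### 4.3 Arbitrary Caches and Optimality

Keys in a real context are dependent. If the query law is known and the cache is encoded jointly, no distributional assumption on the keys is needed.

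**Theorem 3 (every cache).** *Fix a query law and a bounded set $\Omega\subset\mathbb R^{d\times S}$, and let $J_\star=\sup_{K\in\Omega}J(K)$. For every $b>0$ there is a code such that every $K\in\Omega$ satisfies*

$$
\mathbb E[\text{length}]\le bn+C\log\big((b+2)n\big),
\qquad
\mathbb E\,\ell(K,\widehat K)\le4^{-b}J_\star .
$$

*Here $C$ is an absolute constant, and expectations are over the code's randomness only.*

Neither the radius of $\Omega$ nor the query norms enter the bounds except through $J_\star$. Appendix B gives the proof.

**Theorem 4 (optimality).** *Fix $d$, $b>0$ and $\delta>0$. For all sufficiently large $S$, there is a query law for which both of the following hold.*

1. *For independent standard Gaussian keys, $\mathbb EJ>0$, and every code of expected length at most $bn$ has $\mathbb E\ell\ge(1-\delta)4^{-b}\,\mathbb EJ$.*
2. *For some bounded $\Omega$ with $J_\star>0$, every code of expected length at most $bn$ on each cache has $\sup_{K\in\Omega}\mathbb E\ell\ge(1-\delta)4^{-b}J_\star$.*

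Appendix C gives the proof. The overhead per coordinate vanishes as $d\to\infty$ in Theorem 2 and as $n\to\infty$ in Theorem 3. The asymptotic minimax ratio is therefore exactly $4^{-b}$. The extremal instances have small logits, and a particular head may admit a smaller ratio.

## 5 Lifted WUSH

This section gives an explicit code for arbitrary caches and a known query law. Its bound uses a spectrum in place of $J$, so it also benefits from anisotropy.

### 5.1 Transform Formulation

**Algorithm 1: Lifted transform coding.** The inputs are the cache $K$, the query law $\nu$ and invertible matrices $T_1,\dots,T_S$.

1. Compute $z_s=T_sk_s+T_s^{-\top}g_s(K)$ for each $s$.
2. Store a quantized version $\widehat Z$ of $Z=[z_1,\dots,z_S]$.
3. Decode $\displaystyle\widehat K=\arg\min_{Y}\Big\{F(Y)+\tfrac12\sum_s\|T_sy_s-\widehat z_s\|^2\Big\}$.

The objective in step 3 is strongly convex. Without quantization, its minimizer is $K$.

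### 5.2 Quantizer and Guarantee

Call a randomized quantizer $\mathcal Q$ *$\varepsilon$-isotropic* if, for every $x\in\mathbb R^d$,

$$
\mathbb E\big[(\mathcal Q(x)-x)(\mathcal Q(x)-x)^\top\big]\preceq\varepsilon\,d^{-1}\|x\|^2I .
$$

For $d\ge2$, the QuEST grid (Panferov et al., 2025) yields such a quantizer at every bitwidth. Following Vargaftik et al. (2022), apply a Haar rotation, round, undo the rotation, and rescale so that $\langle\mathcal Q(x),x\rangle=\|x\|^2$. The error is then rotation-invariant in $x^\perp$. Hence $\varepsilon=\frac d{d-1}\mathbb E\tan^2\vartheta$, where $\vartheta$ is the angle between a uniformly random direction and its rounding. For two bits and large $d$, this is about $0.135$.

**Theorem 5.** *For every cache, query law and $\widehat Z$, Algorithm 1 satisfies*

$$
\ell(K,\widehat K)\le\tfrac14\|Z-\widehat Z\|_{\mathrm F}^2. \tag{5}
$$

*Suppose also that $KK^\top\preceq M$ and $G(K)G(K)^\top\preceq N$, where $M,N\succ0$ are known to the decoder. Take $T_s=T$ from Eq. (2).*

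1. *If $\widehat z_s=\Sigma^{1/4}\mathcal Q(\Sigma^{-1/4}z_s)$ with $\mathcal Q$ $\varepsilon$-isotropic, then*
$$
\mathbb E\,\ell(K,\widehat K)\le\varepsilon\,d^{-1}\Big(\sum_i\sqrt{\tau_i}\Big)^2. \tag{6}
$$
2. *For $S\ge9$ and every $\theta>0$, a deterministic code with $\frac S2\sum_i\max\{0,\log_2(\tau_i/\theta)\}+O(d\log S)$ bits has $\ell(K,\widehat K)\le\sum_i\min\{\tau_i,\theta\}$.*

Appendix D gives the proof. To compare with WUSH, center the keys and take $M=KK^\top$, $N=GG^\top$ and $H=\mathbb Eqq^\top$. For small logits, $G\approx S^{-1}HK$. Then $\tau_i\approx\sigma_i^2/S$, where the $\sigma_i$ are the singular values of $M^{1/2}H^{1/2}$. Eq. (6) becomes the WUSH optimum $\varepsilon(\sum_i\sigma_i)^2/(dS)$.

For large logits the two formulas differ. Since $G$ is bounded and $\sum_i\tau_i\le\|K\|_{\mathrm F}\|G\|_{\mathrm F}$, the bound in Eq. (6) grows at most linearly when the keys are scaled up. The quadratic surrogate grows quadratically.

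### 5.3 Storage and Computation Costs

With the QuEST grid, the code in Eq. (6) stores $bd$ bits and one scale per token. The matrices require $O(d^2)$ numbers per cache. We treat these numbers and the minimizer in step 3 as exact. For a finitely supported $\nu$, evaluating $G$ takes one attention pass over its queries. Encoding needs one such pass, and decoding needs one per gradient step. The code is therefore suited to storing or transferring a finished cache. It does not provide a fused attention kernel.

## 6 The Cost of Quantizing in One Pass

Theorems 3 and 5 inspect the whole cache. A *one-pass* code reads the keys in order and produces its output from its final memory state. This class includes WUSH-KV with any offline calibration and any quantizer, when scales and full-precision windows are counted as memory. Write $h_2$ for the binary entropy.

**Theorem 6.** *Let $m\ge1$ and $1\le r<d$ be integers, and let $S=2^{r+1}$. There are a query law and a finite set $\Omega$ with $J_\star\le(r+2)(2^m+\ln S)$ that have the following property. Suppose a randomized one-pass code has $\mathbb E\ell\le D\le1/32$ on every cache in $\Omega$, and uses at most $bdS/2$ expected bits after reading $S/2$ keys. Then*

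$$
b\ge\big(1-h_2(16D)\big)\,(1-r/d)\,m .
$$

Appendix E gives the proof. For fixed $d$, $S$ and $D>0$, Theorem 3 reaches the same loss with $(\frac12+o(1))m$ bits per coordinate as $m\to\infty$. For small $D$ and $r/d$, one-pass codes thus need nearly twice as many bits. In particular, Theorem 3 has no one-pass counterpart.

## 7 Conclusion

For the symmetric KL error of attention, $b$ bits per key coordinate reduce the loss of uniform attention by the asymptotic minimax factor $4^{-b}$. Independent keys with known laws attain this factor token by token, for all queries at once. Arbitrary bounded sets of caches attain it jointly for a known query law. Lifted WUSH gives an explicit coordinate in which squared error controls the exact loss.

The optimal codes are not efficient, and lifted WUSH needs a nonlinear decoder. We have not evaluated either empirically. Our results also leave open queries that depend on the realized cache, value quantization, and error propagation across layers.

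## A The Whitened Localization Channel

We prove Lemma 1 for finite support and then pass to a limit. Appendices A to C measure information in nats.

**The process.** Let $X$ have atoms $x_i$ with probabilities $\mu_i>0$. For a probability vector $\pi$, define

$$
a=\sum_i\pi_ix_i,\qquad A=\sum_i\pi_i(x_i-a)(x_i-a)^\top .
$$

Let $T$ equal $A^{-1/2}$ on the range of $A$ and zero on its orthogonal complement. Starting from $\pi(0)=\mu$, solve

$$
\mathrm d\pi_i=\pi_i\,\langle T(x_i-a),\mathrm dB_t\rangle,
$$

where $B$ is a standard Brownian motion.

These increments sum to zero. On each open face of the simplex, the range of $A$ is fixed and the coefficients are smooth. A solution therefore exists until it leaves every compact subset of that face. Its coordinates are bounded local martingales, so they converge at this time. If the time is finite, the limit lies in a smaller face, and we restart there. At a vertex the process stays constant. There are finitely many restarts, so $\pi$ is a continuous bounded martingale defined for all times.

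**The regression identities.** We have $\mathrm da=AT\,\mathrm dB_t$. If $\pi_i>0$, then $x_i-a$ lies in the range of $A$. The quadratic covariation is therefore

$$
\mathrm d[\pi_i,a]=\pi_i\,AT^2(x_i-a)\,\mathrm dt=\pi_i(x_i-a)\,\mathrm dt .
$$

For $u_i=\pi_i(x_i-a)$, the product rule gives

$$
\mathrm du_i=(x_i-a)\,\mathrm d\pi_i-\pi_i\,\mathrm da-u_i\,\mathrm dt .
$$

The first two terms integrate bounded processes against bounded martingales, so they have mean zero. Hence $\mathbb Eu_i(t)=e^{-t}u_i(0)$.

Stop at $t=\ln(1/\lambda)$, draw $X$ from $\pi(t)$, and set $Y=a(t)$. Then $X$ has law $\mu$ and $\mathbb E[X\mid Y]=Y$. Moreover,

$$
\mathbb E\big[(X-Y)\mathbf 1\{X=x_i\}\big]=\mathbb Eu_i(t)=\lambda\mu_i(x_i-\mathbb EX).
$$

This proves Eq. (3).

**The information bound.** For $\eta>0$, Itô's formula shows that $\sum_i(\pi_i+\eta)\ln(\pi_i+\eta)$ has drift

$$
\frac12\sum_i\frac{\pi_i^2\|T(x_i-a)\|^2}{\pi_i+\eta}\le\frac12\operatorname{tr}(TAT)\le\frac m2 .
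$$

Take expectations and let $\eta\to0$. With $\mathrm H$ denoting Shannon entropy, data processing gives

$$
I(X;Y)\le I(X;\pi(t))=\mathrm H(\mu)-\mathbb E\,\mathrm H(\pi(t))\le mt/2 .
$$

**General laws.** Choose finitely supported $X_j\to X$ in $L^1$, and construct $Y_j$ as above. The $X_j$ are uniformly integrable, and so are their conditional expectations $Y_j$. A subsequence of $(X_j,Y_j)$ converges in law to a pair $(X,Y)$. For bounded continuous $f$, uniform integrability lets us pass to the limit in

$$
\mathbb E[(X_j-Y_j)f(Y_j)]=0,\qquad
\mathbb E\big[\big(X_j-Y_j-\lambda(X_j-\mathbb EX_j)\big)f(X_j)\big]=0 .
$$

This gives Eq. (3). Mutual information is lower semicontinuous under weak convergence, so its bound also passes to the limit. ∎

## B A Code for Every Cache

We prove Theorem 3. Lemma 1 controls the average rate and loss under any prior. The remaining task is to control both quantities for each cache separately.

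If $J_\star=0$, output $\widehat K=0$. Otherwise, enlarge $\Omega$ to be invariant under column permutations, which leaves $J_\star$ unchanged. Let $\mathcal B$ be a closed Frobenius ball about zero containing $\Omega$. Set

$$
\lambda=\frac{4^{-b}}{1+1/n},\qquad D=\lambda J_\star,\qquad
R=\frac n2\ln\frac1\lambda\le bn\ln2+\frac12 .
$$

For a law $Q$ on $\mathcal B$ and $w\ge0$, define

$$
\varphi(K,Q,w)=-\ln\int e^{-w\ell(K,Y)}\,Q(\mathrm dY).
$$

This function is convex and weakly continuous in $Q$.

*1. One prior and one multiplier.* Let $\alpha$ be a finitely supported law on $\Omega$, and let $\overline\alpha$ be its average over column permutations. Apply Lemma 1 in dimension $n$ to $K\sim\overline\alpha$. The resulting $Y=\mathbb E[K\mid Y]$ lies in $\mathcal B$. The columns of $\mathbb EK$ are equal and those of $G(K)$ sum to zero. Eqs. (1) and (3) therefore give

$$
\mathbb E\ell(K,Y)=\lambda\,\mathbb E\langle K-\mathbb EK,G(K)\rangle=\lambda\,\mathbb EJ(K)\le D .
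$$

Let $P_Y$ be the law of $Y$. Jensen's inequality gives

$$
\varphi(K,P_Y,w)\le\mathrm{KL}(P_{Y\mid K}\|P_Y)+w\,\mathbb E[\ell(K,Y)\mid K].
$$

Let $\overline Q$ be the permutation average of $P_Y$. By convexity and the permutation invariance of $\ell$,

$$
\mathbb E_\alpha\,\varphi(K,\overline Q,w)\le\mathbb E_{\overline\alpha}\,\varphi(K,P_Y,w)\le R+wD .
$$

*2. All caches and one multiplier.* Restrict $\alpha$ to a finite subset of $\Omega$. The function $\mathbb E_\alpha\varphi(K,Q,w)$ is continuous, linear in $\alpha$ and convex in $Q$, and both range over compact convex sets. The minimax theorem (Sion, 1958) gives one $Q$ satisfying the bound at every cache in that subset. These conditions on $Q$ are closed. By compactness, there is a law $Q_w$ with

$$
\varphi(K,Q_w,w)\le R+wD\qquad\text{for all }K\in\Omega .
$$

*3. All multipliers.* Define the shared law

$$
Q=\sum_{j\ge1}\frac{Q_{j/D}}{j(j+1)} .
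$$

Fix $K\in\Omega$ and write $f(w)=\varphi(K,Q,w)$. This function is nondecreasing because $\ell\ge0$. Taking $j=\lfloor wD\rfloor+1$ gives

$$
f(w)\le f(j/D)\le R+j+\ln\big(j(j+1)\big)\le R+wD+1+2\ln(wD+2). \tag{7}
$$

Let $P_w$ have density $e^{f(w)-w\ell(K,\cdot)}$ relative to $Q$. Since $\ell(K,\cdot)$ is bounded on $\mathcal B$, the function $f$ is smooth, and

$$
\mathbb E_{P_w}\ell(K,Y)=f'(w),\qquad \mathrm{KL}(P_w\|Q)=f(w)-wf'(w).
$$

*4. Choose the multiplier for the cache.* Put $D'=(1+1/n)D=4^{-b}J_\star$. If $f'(0)\le D'$, take $w=0$, for which the divergence is zero. Otherwise, some $w$ satisfies $f'(w)=D'$. If none did, then $f(w)\ge wD'$ for all $w$, contradicting Eq. (7). At this $w$,

$$
\mathrm{KL}(P_w\|Q)\le R+1+\sup_{x\ge0}\big\{2\ln(x+2)-x/n\big\}\le R+1+2\ln(2n).
$$

In both cases the expected loss is at most $D'$. Transmit a sample of $P_w$ using (S2). The Elias delta code represents $\kappa$ with at most $\log_2\kappa+2\log_2(1+\log_2\kappa)+1$ bits. Jensen's inequality gives the stated expected length. ∎

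## C The Converse

We prove Theorem 4 by reducing to squared error. The code may change with the logit scale, so the reduction needs a compactness argument.

Let $\mathcal V$ be the space of caches whose columns sum to zero. Its dimension is $n'=d(S-1)$. Centering either argument preserves the loss and cannot increase mutual information, so we work in $\mathcal V$. Let $\ell_\beta$ and $J_\beta$ correspond to the uniform query law on $\{\beta\sqrt d\,e_i\}_{i\le d}$. Integrating the softmax Jacobian gives

$$
\ell_\beta(K,Y)=\mathbb E_q\int_0^1\operatorname{Var}_{s\sim p^{(t)}}\big(q^\top(k_s-y_s)\big)\,\mathrm dt,
$$

where $p^{(t)}$ is the attention distribution of $(1-t)K+tY$. As $\beta\to0$, it follows that

$$
\beta^{-2}\ell_\beta(K,Y)\to S^{-1}\|K-Y\|_{\mathrm F}^2 \tag{8}
$$

uniformly on bounded subsets of $\mathcal V\times\mathcal V$. It also follows that $J_\beta(K)\le\beta^2\|K\|_{\mathrm F}^2$.

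**Lemma 7.** *Let $K\in\mathcal V$ have a finite second moment and finite differential entropy $h$. If $Y_\beta\in\mathcal V$ and $I(K;Y_\beta)\le R$, then*

$$
\liminf_{\beta\to0}\beta^{-2}\,\mathbb E\ell_\beta(K,Y_\beta)\ge\frac{n'}{2\pi eS}\,e^{2(h-R)/n'} .
$$

*Proof.* Pass to a sequence attaining the lower limit $A$, which we may assume finite. By convexity of $F$, the function $t\mapsto\ell_\beta(K,K+tV)$ is nondecreasing for $t\ge0$. Together with Eq. (8), this shows that for every $\rho>0$,

$$
\limsup_\beta\ \mathbb E\Big[\mathbf 1\{\|K\|_{\mathrm F}<\rho\}\min\big\{\|K-Y_\beta\|_{\mathrm F}^2,\rho^2\big\}\Big]\le SA .
$$

The pairs are therefore tight. Let $(K,Y)$ be a subsequential weak limit. Lower semicontinuity gives $I(K;Y)\le R$. Applying it to the integrand above and letting $\rho\to\infty$ gives $\mathbb E\|K-Y\|_{\mathrm F}^2\le SA$. The Gaussian maximizes entropy under a second-moment bound, so

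$$
R\ge h-\frac{n'}2\ln\frac{2\pi eSA}{n'} .
$$

Rearranging proves the lemma. ∎

A code of expected length at most $bn$ has $I(K;\widehat K)\le bn\ln2$. We apply the lemma to nearly optimal codes for each $\beta$.

**Gaussian keys.** The centered cache is standard Gaussian on $\mathcal V$, so $h=\frac{n'}2\ln(2\pi e)$. Dominated convergence gives $\beta^{-2}\mathbb EJ_\beta\to n'/S$. The lower limit of the optimal ratio $\mathbb E\ell_\beta/\mathbb EJ_\beta$ is thus at least $4^{-bS/(S-1)}$.

**A bounded set.** Let $\Omega$ be the unit ball of $\mathcal V$, with volume $\omega_{n'}$, and draw $K$ uniformly from it. Now $h=\ln\omega_{n'}$ and $\beta^{-2}J_\star\to1/S$. The lower limit of the optimal worst-case ratio is at least

$$
\frac{n'\,\omega_{n'}^{2/n'}}{2\pi e}\;4^{-bS/(S-1)} .
$$

By Stirling's formula, the first factor tends to one as $S\to\infty$. Choosing $S$ large and then $\beta$ small proves both statements. ∎

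## D Guarantees for Lifted WUSH

We prove Theorem 5. The optimality condition of the decoder is

$$
T_s\widehat k_s+T_s^{-\top}g_s(\widehat K)=\widehat z_s .
$$

Put $u_s=T_s(k_s-\widehat k_s)$ and $v_s=T_s^{-\top}\big(g_s(K)-g_s(\widehat K)\big)$. Then $u_s+v_s=z_s-\widehat z_s$. By Eq. (1),

$$
\ell(K,\widehat K)=\sum_s\langle u_s,v_s\rangle\le\frac14\sum_s\|u_s+v_s\|^2 .
$$

This is Eq. (5). For the WUSH transform, write $G=G(K)$. Eq. (2) gives

$$
ZZ^\top\preceq2\,TKK^\top T^\top+2\,T^{-\top}GG^\top T^{-1}\preceq4\Sigma .
$$

**Equal bitwidths.** The isotropy condition yields

$$
\mathbb E\|Z-\widehat Z\|_{\mathrm F}^2
\le\frac\varepsilon d\operatorname{tr}(\Sigma^{1/2})\operatorname{tr}(\Sigma^{-1/2}ZZ^\top)
\le\frac{4\varepsilon}d\big(\operatorname{tr}\Sigma^{1/2}\big)^2 .
$$

Together with Eq. (5), this proves Eq. (6).

**Water-filling.** Row $i$ of $Z$ lies in the ball of radius $2\sqrt{\tau_i}$ in $\mathbb R^S$. If $\tau_i\le\theta$, replace it by zero. For the other rows we use the theorem of Rogers (1963): for $S\ge9$ and $\rho>1$, a ball of radius $\rho$ can be covered by $O(S^{5/2}\rho^S)$ unit balls. Thus $\frac S2\log_2(\tau_i/\theta)+O(\log S)$ bits specify row $i$ within distance $2\sqrt\theta$. The total squared error is at most $4\sum_i\min\{\tau_i,\theta\}$, and Eq. (5) completes the proof. ∎

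## E The One-Pass Lower Bound

We prove Theorem 6. Each early key receives a later partner, and their order under attention reveals one binary digit of the early key.

**The caches.** Let $L=2^{m+1}$ and $A=(L+\ln S)/2$. Choose bits $\xi_{j,a,i}$ for $1\le j\le m$, $a\in\{\pm1\}^r$ and $1\le i\le d-r$. Define

$$
x_{a,i}=\sum_{t=1}^m2^{-t}\xi_{t,a,i}+2^{-m-1},\qquad
y^{(j)}_{a,i}=\sum_{t<j}2^{-t}\xi_{t,a,i}+2^{-j}.
$$

The cache $K(\xi,j)$ first lists all keys $(Aa,Lx_a)$ and then all keys $(Aa,Ly_a^{(j)})$. Let $\Omega$ contain all these caches, and let $\nu$ be uniform on the queries $(a,e_i)$. Every logit is at most $Ar+L$, and the average logit is nonnegative. Hence $J_\star\le Ar+L\le(r+2)(2^m+\ln S)$.

**Reading one digit.** For the query $(a,e_i)$, the two keys with address $a$ have logits at least $Ar$. Every other logit is at most $A(r-2)+L=Ar-\ln S$. The pair therefore receives at least $2/3$ of the attention.

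Its logit difference $L(x_{a,i}-y^{(j)}_{a,i})$ is at least $1$ if $\xi_{j,a,i}=1$, and at most $-1$ otherwise. The two weights thus differ by at least $\frac23\tanh\frac12>\frac14$.

Guess $\xi_{j,a,i}$ from the order of the two reconstructed weights. A wrong guess forces $\|p-\widehat p\|_1\ge1/4$, so the loss for that query is at least $1/16$. The error probability, averaged over $a$ and $i$, is at most $16D$.

**Counting information.** Let the bits be independent and uniform, and write $\xi_j$ for all bits at level $j$. Let $W$ be the memory after the first $S/2$ keys, and let $\omega$ contain all the code's randomness. The state $W$ does not depend on $j$. The second half of $K(\xi,j)$ is determined by $\xi_{<j}$, so all guesses for $\xi_j$ are functions of $(W,\xi_{<j},\omega)$. Fano's inequality and the concavity of $h_2$ give, in bits,

$$
I(\xi_j;W\mid\xi_{<j},\omega)\ge2^r(d-r)\big(1-h_2(16D)\big).
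$$

Summing over $j$ with the chain rule gives

$$
bd\,2^r\ge I(\xi;W\mid\omega)\ge m\,2^r(d-r)\big(1-h_2(16D)\big),
$$

which is the claim. ∎
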